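# Sharp Feature Budgets for Knockoffs Inference in Partially Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff methods for partially linear models (PLM) often represent each nonlinear component by a small number $V$ of random Fourier features. We ask how weak a component can be and still be selected with this budget under false discovery rate (FDR) control. With $s$ active $\alpha$-smooth components among $p$, and $L=\log(p/s)$, the smallest selectable $L^1$ norm has order

$$(V\log n)^{-\alpha}+\Big(\frac1n\sqrt{\frac LV}\Big)^{\frac{\alpha}{2\alpha+1}}+\Big(\frac{\sqrt L}{n}\Big)^{\frac{2\alpha}{4\alpha+1}}.$$

A knockoff filter with finite-sample FDR control attains this rate, even for dependent covariates. Under a bound on the total number of columns, a matching lower bound holds for every law of the frequencies and every procedure that uses the response through its inner products with the features. The first term is specific to Fourier features. Random mixtures of B-splines remove it and are optimal among all dictionaries.

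## Introduction

A partially linear model assigns coefficients to some covariates and leaves the effects of the others unspecified (Engle et al. 1986). Its additive form is

$$y=\mu+\mathbf z^\top\boldsymbol\beta+\sum_{j=1}^p f_j(x_j)+\varepsilon, \tag{1}$$

where $\mathbf z\in[0,1]^q$, $x_j\in[0,1]$, $\int_0^1f_j=0$, and $\varepsilon$ is independent standard normal noise.

The knockoff filter (Barber and Candès 2015; Candès et al. 2018) selects variables with finite-sample FDR control. Dai, Lyu, and Li (2023) combined it with the random Fourier features (RFF) of Rahimi and Recht (2007). Wang et al. (2026) proposed integral-based knockoffs (IKO) for (1), which expand each $f_j$ in B-splines or in $V$ random features and score it by its fitted $L^1$ norm. Their power theorem concerns $\alpha$-smooth components whose $L^1$ norm is slightly above $n^{-\alpha/(2\alpha+1)}+\sqrt{\log p/n}$. It states no condition on $V$, and their experiments use $V=4$.

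FDR control holds for any $V$, so a small budget can only cost power. How weak a component can $V$ features select?

Feature counts for estimation (Rudi and Rosasco 2017) do not answer this, because a component can be detected without being approximated. One random evaluation of an analytic transform already gives a consistent test (Bierens 1990; Chwialkowski et al. 2015). For two-sample testing, Choi and Kim (2024) and Mukherjee and Sriperumbudur (2025) give RFF budgets that suffice for minimax rates. The former budget is $n^{4/(4\alpha+1)}$ in dimension one.

Generic random projections are better understood. Liu, Shang, and Cheng (2019) show that a sketched kernel test becomes minimax at $n^{2/(4\alpha+1)}$ projections, and rates for smaller sketches appear in distributed testing (Acharya et al. 2020; Szabó, Vuursteen, and van Zanten 2023). We know of no sharp rate for a given number of Fourier features.

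The **key challenge** is leakage between frequencies. On a bounded interval, a cosine correlates slightly with signals at distant frequencies, and a large sample can exploit this. Nearby frequencies also span functions that resemble none of the individual features. Our contributions are as follows.

i) *The sharp Fourier threshold.* We show that leakage lets each feature cover a frequency band of width of order $\log n$, and that no arrangement of frequencies covers more. This gives the rate in the abstract.

ii) *An optimal dictionary.* We also determine the threshold for arbitrary dictionaries. Reaching the signal level $n^{-\alpha/(2\alpha+1)}$ takes order $n^{1/(2\alpha+1)}/\log n$ Fourier features, but only order $\log(p/s)$ mixed B-splines.

| Properties | IKO | RFF tests | Sketched tests | This paper |
|---|---|---|---|---|
| FDR control | ✓ | × | × | ✓ |
| Budget sufficient for the minimax rate | × | ✓ | ✓ | ✓ |
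| Matching necessary budget | × | × | ✓ | ✓ |
| Sharp Fourier threshold at every budget | × | × | × | ✓ |

Table 1: Results in the works discussed above.

## Preliminaries

We observe $n$ i.i.d. samples from (1), split into a fixed number $K\ge2$ of folds of size $m=n/K$. The target is $\mathcal N=\{j:f_j\not\equiv0\}$, and the linear part is a nuisance. Put

$$s=|\mathcal N|,\qquad L=\log(p/s),\qquad \ell=\log n.$$

All statements about power assume $2\le 2s\le p\le n^A$ for a fixed $A$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $\hat g(\omega)=\int_0^1g(x)e^{-i\omega x}dx$. The Sobolev space on $[0,1]$ of order $\alpha\ge1$ is $H^\alpha$.

### Dictionaries and feature budgets

A *$V$-feature procedure* draws $V$ functions for each $x_j$ and each knockoff $\tilde x_j$, from any joint law and independently of the data. It may use these dictionaries, all covariates and all knockoffs. It sees the response only through inner products, computed within each fold, with the constant column, the $2q$ linear columns and the $2pV$ feature columns. It is a *Fourier procedure* if every feature has the form $\cos(\omega x+b)$.

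Up to an additive constant, a least squares criterion depends on the response only through these inner products. So does its $K$-fold cross-validation error. Hence IKO with RFF and cross-validated penalties is a Fourier procedure.

Our rates are expressed through

$$V_*=\Big\lceil (n/\sqrt L)^{\frac2{4\alpha+1}}\Big\rceil,\qquad \bar V=\min(V,V_*),\qquad D=\Big\lceil\Big(\frac{n\bar V}{\sqrt{\bar VL}+L}\Big)^{\frac1{2\alpha+1}}\Big\rceil,$$

$$\rho_{\rm all}=D^{-\alpha},\qquad \rho_{\rm F}=\min(D,V\ell)^{-\alpha}. \tag{2}$$

Up to constants, $\rho_{\rm F}$ is the expression in the abstract.

### Knockoff variable construction

We use model-X knockoffs (Candès et al. 2018). The law of $(\mathbf z,\mathbf x,\tilde{\mathbf z},\tilde{\mathbf x})$ is invariant under swapping any set of variables with their knockoffs, and the knockoffs are independent of $y$ given $(\mathbf z,\mathbf x)$. For a selected set $\hat{\mathcal N}$,

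$$\mathbf{FDR}=\mathbf E\frac{|\hat{\mathcal N}\setminus\mathcal N|}{|\hat{\mathcal N}|\vee1},\qquad \mathbf{Power}=\mathbf E\frac{|\hat{\mathcal N}\cap\mathcal N|}{s}.$$

## Knockoff Inference with a Feature Budget

All variables and knockoffs share one dictionary $\phi_1,\dots,\phi_{\bar V}$, of one of two kinds.

**RFF:** Let $\phi_v(x)=\cos(\omega_vx+b_v)$, with independent uniform phases and independent Cauchy frequencies of scale $\Omega=\min(D,\epsilon\bar V\ell)$. Here $\epsilon\in(0,1]$ is a small constant. This is the Laplacian kernel used in IKO, with bandwidth $1/\Omega$.

**Mixed B-splines:** Let $\phi_v=\sum_{b=1}^D\zeta_{vb}B_b$. The $B_b$ are the indicators of $D$ equal subintervals of $[0,1]$, and the $\zeta_{vb}$ are independent and uniform on $[-1,1]$.

### Knockoff statistics

For the folds $I_1,I_2$ and a function $g$, define

$$S_j^{(a)}(g)=\frac1{\sqrt m}\sum_{i\in I_a}y_i\{g(x_{ij})-g(\tilde x_{ij})\}.$$

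In the spirit of the data splitting of Barber and Candès (2019), the first fold chooses a direction and the second tests it. Write $S_{jv}=S_j^{(1)}(\phi_v)$ and $u_j=\sum_vS_{jv}\phi_v$, and let $\hat v$ maximize $|S_{jv}|$. Set

$$g_j=\begin{cases}\operatorname{sign}(S_{j\hat v})\,\phi_{\hat v},&|S_{j\hat v}|\ge\ell,\\ u_j/(\|u_j\|+\sqrt{\bar V}),&\text{otherwise},\end{cases}\qquad \Delta_j=S^{(2)}_j(g_j). \tag{3}$$

The first branch catches leakage from a spectral peak. The second pools a signal spread over many features.

### Data-dependent threshold

We use the knockoff+ threshold, with $\min\emptyset=\infty$:

$$\mathcal T_+=\min\Big\{t\in\{|\Delta_j|\}\setminus\{0\}:\ \frac{1+\#\{j:\Delta_j\le-t\}}{\#\{j:\Delta_j\ge t\}\vee1}\le\tau\Big\}. \tag{4}$$

**Algorithm 1: Knockoff selection with $V$ features**

Input: data, budget $V$, level $\tau\in(0,1)$.

1. Construct knockoffs and draw the dictionary.
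2. Compute $\Delta_1,\dots,\Delta_p$ by (3).
3. Compute $\mathcal T_+$ by (4).

Output: $\hat{\mathcal N}=\{j:\Delta_j\ge\mathcal T_+\}$.

This is a $V$-feature procedure. Its dictionary is tuned using $\alpha$ and $L$, and wrong values affect only power.

## Theoretical Analysis

Proofs are in the supplementary material that follows the references.

### FDR analysis

**Theorem 1 (FDR control).** *In model (1), Algorithm 1 has $\mathbf{FDR}\le\tau$ for every sample size, dimension and dictionary.*

### Power analysis

Fix $\kappa\in(0,1]$, $\sigma\ge10$ and $R>0$.

**Assumption 1 (Design).** *Each $x_j$ has a density bounded by $1/\kappa$. The law of $(x_j,\tilde x_j)$ is at least $\kappa$ times Lebesgue measure on $[0,1]^2$.*

**Assumption 2 (Tails).** *For each $j$, $\mathbf E[e^{|y|/\sigma}\mid x_j,\tilde x_j]\le2$.*

**Assumption 3 (Minimum signal).** *For each $j\in\mathcal N$, $\|f_j\|_{H^\alpha}\le R$ and $\|f_j\|_1\ge\rho$.*

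Let $\mathcal P(s,\rho)$ be the models with $|\mathcal N|=s$ that satisfy these assumptions.

**Remark 1.** Assumption 1 allows dependent covariates, and no incoherence condition is needed. Assumption 2 holds for some $\sigma$ whenever the regression function is bounded.

The gain of a factor $\log n$ comes from the fact that a spectral peak cannot decay faster than exponentially.

**Lemma 1 (Peaks leak).** *Let $\|h\|=1$ and $U=-\log|\hat h|$, so that $U\ge0$ on $\mathbb R$. For all real $\omega_0$ and $r>0$,*

$$\int_{\omega_0-r}^{\omega_0+r}U\le20r\{r+U(\omega_0)\}.$$

This is a classical kind of estimate, related to the Logvinenko–Sereda theorem (see Kovrijkine 2001).

**Theorem 2 (Power).** *Fix $\tau,\gamma\in(0,1)$. There are $\epsilon,C,n_0$, depending only on $\tau,\gamma,\alpha,R,\kappa,\sigma,A,K$, such that for $n\ge n_0$, $s\ge2/\tau$ and every $V\ge1$, Algorithm 1 has $\mathbf{Power}\ge1-\gamma$*

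*i) throughout $\mathcal P(s,C\rho_{\rm F})$ with RFF;*

*ii) throughout $\mathcal P(s,C\rho_{\rm all})$ with mixed B-splines.*

### Limits of a feature budget

For an integer $k\ge1$, let $w_k$ be the indicator of $[1/4,3/4]$ convolved $k$ times with the uniform density on $[-1/(8k),1/(8k)]$. It is symmetric about $1/2$, vanishes outside $[1/8,7/8]$ and equals one on $[3/8,5/8]$. Differentiating one uniform density at a time gives

$$\|w_k^{(r)}\|_\infty\le(8k)^r,\qquad0\le r\le k. \tag{5}$$

**Lemma 2 (Most frequencies are hidden).** *Let $E$ be the complex span of at most $d$ functions $e^{i\omega x}$ with real frequencies. For all $\xi\in\mathbb R$ outside a set of measure at most $2000kd$,*

$$\Big|\int_0^1g(x)w_k(x)e^{-i\xi x}dx\Big|\le e^{-k}\|g\|\quad\text{for every }g\in E.$$

**Remark 2.** The lemma controls the whole span and needs no separation between frequencies. Spectral concentration of such sums was studied by Chen et al. (2016). What matters here is that the exceptional measure is linear in both $d$ and $k$.

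Let $N=1+2q+2p\bar V$, which is the number of columns when $V\le V_*$.

**Theorem 3 (Lower bounds).** *For every $\eta\in(0,1)$ there are $c,n_0$, depending only on $\eta,\alpha,R,A,K$, with the following property. Take either*

*i) any Fourier procedure, with $\rho=\rho_{\rm F}$; or*

*ii) any $V$-feature procedure, with $\rho=\rho_{\rm all}$.*

*If $n\ge n_0$ and $N\rho^2\le1$, then some model in $\mathcal P(s,c\rho)$ with independent uniform covariates and knockoffs has*

$$\mathbf{Power}\le2\,\mathbf{FDR}+\frac1{\lfloor p/s\rfloor}+\eta. \tag{6}$$

Thus both rates in (2) are sharp when $2\tau+\gamma<1/2$, $s\ge2/\tau$ and $N\rho^2\le1$. Table 2 lists the consequences.

| Order of magnitude | Fourier features | Best dictionary |
|---|---|---|
| Threshold for fixed $V$ | $(\log n)^{-\alpha}$ | $(L/n)^{\alpha/(2\alpha+1)}$ |
| Budget to reach $n^{-\alpha/(2\alpha+1)}$ | $n^{1/(2\alpha+1)}/\log n$ | $L$ |
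| Budget to reach the minimax rate $V_*^{-\alpha}$ | $V_*$ | $V_*$ |

Table 2: Consequences of Theorems 2 and 3.

**Remark 3.** With four Fourier features, the threshold over a Sobolev ball decays at best logarithmically, whatever the kernel, penalty or importance score. The minimum signal condition of Wang et al. (2026) can therefore give uniform power over that ball only if $V$ grows polynomially. Their theorem has further hypotheses, and we make no claim about its proof.

**Remark 4.** The condition $N\rho^2\le1$ holds for fixed $p,q$ and all $V$ once $n$ is large. It allows $p$ to grow polynomially when $V$ does. Some such condition is unavoidable, since columns that span $\mathbb R^m$ reveal the entire response. For statistics computed one variable at a time, such as (3), the Fourier term persists without it.

**Proposition 1.** *Suppose $V\ell\le D$ and $s\rho_{\rm F}^2\le1$. Consider a Fourier procedure that selects only variables with $\Delta_j>0$. Assume that $\Delta_j$ is symmetrically distributed when $f_j\equiv0$, and that it uses the response only through the constant column and the features of $x_j,\tilde x_j$. For every $\eta>0$ there are $c,n_0$ such that, for $n\ge n_0$, some model in $\mathcal P(s,c\rho_{\rm F})$ has $\mathbf{Power}\le1/2+\eta$.*

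## Conclusion

For controlled selection, $V$ Fourier features cover frequencies up to order $V\log n$ and no further. Mixed B-splines avoid this limit and reach a polynomial rate with a single feature. The results are theoretical, and the constants have not been optimized. Frequencies learned from the data, adaptation to $\alpha$, and lower bounds for joint penalized fits when $N\rho^2>1$ remain open.

## Supplementary Material

Constants $c,C$ may change from line to line and depend only on the fixed parameters, including $\eta$. Except in Theorem 1, $n$ is large and all limits are uniform over the remaining parameters. The definitions give $D\to\infty$ and

$$\bar V/2\le D\le V_*\le Cn^{2/(4\alpha+1)}\le Cn^{2/5},\qquad \frac{n\bar V}{D^{2\alpha+1}}\asymp\sqrt{\bar VL}+L. \tag{7}$$

### Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The entire function $\hat h(\zeta)$ is bounded by one in the lower half-plane, and $e^{i\zeta}\hat h(\zeta)$ is bounded by one in the upper half-plane. The log-modulus of a bounded analytic function is at most the Poisson integral of its boundary values. So for $b=|\operatorname{Im}\zeta|>0$,

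$$\log|\hat h(\zeta)|\le b-\frac b\pi\int\frac{U(\omega)}{|\omega-\zeta|^2}\,d\omega.$$

Let $I$ be the integral in the lemma. On the circle $|\zeta-\omega_0|=r$, the right side is at most $b\{1-I/(4\pi r^2)\}$. The mean of $b$ on this circle is $2r/\pi$. Subharmonicity of $\log|\hat h|$ gives

$$-U(\omega_0)\le\frac{2r}\pi\Big(1-\frac I{4\pi r^2}\Big).$$

Hence $I\le4\pi r^2+2\pi^2rU(\omega_0)$. ∎

The next lemma is used in both the upper and the lower bound.

**Lemma 3.** *If $g\in H^1$ is complex-valued and $\|g'\|\le G\|g\|$ with $G\ge1$, then for $T>0$,*

$$\frac1{2\pi}\int_{|\omega|>T}|\hat g|^2\le\frac{10G}{T}\|g\|^2.$$

**Proof.** We may assume $\|g\|=1$ and $T\ge G$. Then $\|g\|_\infty^2\le1+2\|g'\|\le3G$. Integration by parts gives $i\omega\hat g=g(0)-g(1)e^{-i\omega}+\widehat{g'}$, so

$$|\hat g|^2\le(24G+2|\widehat{g'}|^2)/\omega^2.$$

By Plancherel's identity, the tail is at most $24G/(\pi T)+2G^2/T^2\le10G/T$. ∎

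**Proof of Lemma 2.** Put $G=24k$. Call $\xi$ *resonant* if some $g\in E$ with $\|g\|=1$ has $\|g'-i\xi g\|\le G$.

For an orthonormal basis $(e_a)$ of $E$, let $F=(2\pi)^{-1}\sum_a|\hat e_a|^2$. Then $\int F\le d$, and $|\hat g|^2\le2\pi F$ for every unit $g\in E$. If $\xi$ is resonant, Lemma 3 applied to $ge^{-i\xi x}$ gives

$$\int_{|\omega-\xi|\le20G}F(\omega)\,d\omega\ge\frac12.$$

The left side has integral at most $40Gd$ over $\xi\in\mathbb R$. The resonant set therefore has measure at most $80Gd\le2000kd$.

Now suppose $\xi$ is not resonant. The map $\mathcal Ag=g'-i\xi g$ sends the finite-dimensional space $E$ into itself and satisfies $\|\mathcal Ag\|\ge G\|g\|$. So it is invertible on $E$, with $\|\mathcal A^{-1}\|\le1/G$. For $g\in E$, the function $ge^{-i\xi x}$ is the $k$th derivative of $(\mathcal A^{-k}g)e^{-i\xi x}$. Integrating by parts $k$ times and using (5),

$$\Big|\int gw_ke^{-i\xi x}\Big|\le\|\mathcal A^{-k}g\|\,\|w_k^{(k)}\|\le(8k/G)^k\|g\|\le e^{-k}\|g\|.\qquad∎$$

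### Proof of Theorem 1

Condition on the dictionary and the first fold. In the second fold, swap any set of null variables with their knockoffs. This preserves the law of the data, negates the corresponding $\Delta_j$ and leaves the other statistics unchanged. The nonzero null statistics thus have independent fair signs, given all magnitudes and the non-null signs. Under this property, (4) controls FDR at level $\tau$ (Barber and Candès 2015; Candès et al. 2018). ∎

### Proof of Theorem 2

Let $\eta=\frac13\min(\tau/4,\gamma/2)^2$. For mixed B-splines, put $\Omega=D$. For both dictionaries, $\bar V/2\le\Omega\le D$, $\Omega\to\infty$, and $\Omega^{-\alpha}$ has the order of the claimed rate. It suffices to take $\rho=C_0\Omega^{-\alpha}$ with $C_0\ge1$ large. The constants $c,C$ below do not depend on $C_0$.

**Step 1: means and deviations.** Swapping $x_j$ and $\tilde x_j$ leaves $y-f_j(x_j)$ unchanged, so

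$$\mathbf E[y\{g(x_j)-g(\tilde x_j)\}]=\mathbf E[f_j(x_j)\{g(x_j)-g(\tilde x_j)\}].$$

By Assumption 1 and the Riesz theorem, this equals $\langle h_j,g\rangle$ for a function $h_j$ satisfying

$$\|h_j\|\le\frac2\kappa\|f_j\|,\qquad\langle h_j,f_j\rangle=\tfrac12\mathbf E\{f_j(x_j)-f_j(\tilde x_j)\}^2\ge\kappa\|f_j\|^2. \tag{8}$$

For integers $r\ge2$, Assumptions 1 and 2 give

$$\mathbf E|y\{g(x_j)-g(\tilde x_j)\}|^r\le8\kappa^{-1}r!\,\sigma^r(2\|g\|_\infty)^{r-2}\|g\|^2.$$

Hence $\operatorname{Var}S_j^{(a)}(g)\le C\|g\|^2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,

$$|S_j^{(a)}(g)-\sqrt m\langle h_j,g\rangle|\le C\big(\|g\|\sqrt t+\|g\|_\infty t/\sqrt m\big). \tag{9}$$

**Step 2: reduction to one variable.** By construction, $\|g_j\|\le1$ and $\|g_j\|_\infty\le\sqrt{\bar V}\ell\le Cn^{1/5}\ell$. Apply (9) given the dictionary and the first fold, with $t=L+\log(2/\eta)$. For some $t_0=C\sqrt L$,

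$$\mathbf P\big(|\Delta_j-\sqrt m\langle h_j,g_j\rangle|\ge t_0\big)\le\eta s/p.$$

We will show that each active $j$ satisfies

$$\mathbf P\big(\sqrt m\langle h_j,g_j\rangle\ge2t_0\big)\ge1-\eta. \tag{10}$$

Granting this, let $Z$ count the nulls with $|\Delta_j|\ge t_0$ and the active variables with $\Delta_j<t_0$. Nulls have $h_j=0$, so $\mathbf EZ\le3\eta s$. With probability at least $1-\sqrt{3\eta}$, we have $Z\le\sqrt{3\eta}\,s\le\tau s/4$. Since $s\ge2/\tau$, it follows that

$$1+Z\le3\tau s/4\le\tau(s-Z).$$

On this event every $j$ with $\Delta_j\ge t_0$ is selected. Thus $\mathbf{Power}\ge(1-\sqrt{3\eta})^2\ge1-\gamma$.

To prove (10), fix an active $j$ and drop the subscript.

**Step 3: low-frequency content of $h$.** The interpolation inequality $\|f'\|\le C\|f\|^{1-1/\alpha}\|f\|_{H^\alpha}^{1/\alpha}$, together with $\|f\|\ge\|f\|_1\ge\rho$, gives

$$\|f'\|\le CC_0^{-1/\alpha}\Omega\|f\|.$$

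For RFF, extend functions by zero and let $\Pi$ be the projection in $L^2(\mathbb R)$ onto the frequencies $[-\Omega,\Omega]$. For splines, let $\Pi$ project onto the span of the $B_b$. For large $C_0$, Lemma 3 in the first case and Poincaré's inequality in the second give $\|f-\Pi f\|\le\kappa^2\|f\|/4$. By (8), $\langle h,f\rangle\ge\kappa^2\|h\|\|f\|/2$. Therefore

$$\|\Pi h\|\ge\kappa^2\|h\|/4. \tag{11}$$

Put $\Lambda=m\|h\|^2\bar V/\Omega$ and $\nu=1/(16\alpha+4)$. Let $\lambda=\ell$ for RFF and $\lambda=1$ for splines. From $\|h\|\ge\kappa\rho$ and (7),

$$m\|h\|^2\ge cC_0^2n^{4\nu},\qquad\Lambda\ge cC_0^2\big(\sqrt{\bar VL}+\lambda L\big). \tag{12}$$

For RFF, the term $\lambda L$ is covered by $\Lambda\ge m\|h\|^2/\ell$.

**Step 4: a good dictionary suffices.** Define $\mu_v=\sqrt m\langle h,\phi_v\rangle$, $\bar u=\sum_v\mu_v\phi_v$ and $\Gamma_{vv'}=\langle\phi_v,\phi_{v'}\rangle$. Call the dictionary *good* if at least one of the following holds:

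(a) $\max_v|\mu_v|\ge2\ell$;

(b) $\sum_v\mu_v^2\ge c\Lambda$, $\|\Gamma\|_F^2\le C\bar V$ and $\|\bar u\|^2\le C\lambda\Lambda$.

Condition on a good dictionary. By (9) with $t=\ell$ and a union bound, $\max_v|S_v-\mu_v|\le\ell/2$ with probability $1-o(1)$. On this event, the first branch of (3) gives $\sqrt m\langle h,g\rangle\ge\ell/2\ge2t_0$ whenever it is taken. Under (a) it is taken.

Under (b) we must also treat the second branch. The variable $\sqrt m\langle h,u\rangle=S^{(1)}(\bar u)$ has mean $\sum_v\mu_v^2$ and variance at most $C\|\bar u\|^2$. Moreover,

$$\mathbf E\|u-\bar u\|^2\le C\int_0^1\Big\|\sum_v\phi_v(x)\phi_v\Big\|^2dx=C\|\Gamma\|_F^2.$$

For large $C_0$, Chebyshev's inequality and (12) show that, with probability at least $1-\eta/4$,

$$\frac{\sqrt m\langle h,u\rangle}{\|u\|+\sqrt{\bar V}}\ge\frac{c\Lambda}{\sqrt{\lambda\Lambda}+\sqrt{\bar V}}\ge cC_0\sqrt L\ge2t_0.$$

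So (10) follows once the dictionary is good with probability at least $1-\eta/2$.

**Step 5: mixed B-splines are good.** The $\mu_v$ are centered and log-concave, with variance $\varsigma^2=m\|\Pi h\|^2/(3D)$. By (11), $\bar V\varsigma^2\asymp\Lambda$.

A log-concave density with variance $\varsigma^2$ is bounded by $1/\varsigma$ (Lovász and Vempala 2007, Lemma 5.5). By Markov's inequality, at least half of the $|\mu_v|$ therefore exceed $a\varsigma$ with probability at least $1-4a$. Taking $a$ small gives the first part of (b).

Next, $\mathbf E\|\Gamma\|_F^2\le\bar V+\bar V^2/D\le3\bar V$. A $\bar V\times D$ matrix with independent centered entries in $[-1,1]$ has expected operator norm at most $C(\sqrt{\bar V}+\sqrt D)$ (Vershynin 2018, Theorem 4.4.5). Since $\Gamma=\zeta\zeta^\top/D$ and $\|\bar u\|^2\le\|\Gamma\|_{\rm op}\sum_v\mu_v^2$, Markov's inequality gives the rest of (b).

**Step 6: RFF are good.** Here $\mu_v=\sqrt m\,|\hat h(\omega_v)|\cos b_v'$, where $b'_v$ is uniform and independent of $\omega_v$. The frequency density is at most $1/(\pi\Omega)$ everywhere and at least $1/(2\pi\Omega)$ on $[-\Omega,\Omega]$. We distinguish two cases.

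*Flat spectrum.* Suppose $|\hat h|\le\|h\|/\ell$ on $[-\Omega,\Omega]$. By Plancherel's identity and (11),

$$c\Lambda\le\mathbf E\sum_v\mu_v^2\mathbf 1\{|\omega_v|\le\Omega\}\le\mathbf E\sum_v\mu_v^2\le\Lambda.$$

The terms of the restricted sum are independent and at most $m\|h\|^2/\ell^2\le\Lambda/\ell$. Its variance is thus at most $\Lambda^2/\ell$, which gives the first part of (b).

With $\chi(t)=\min(1,1/|t|)$, direct integration gives

$$|\Gamma_{vv'}|\le\chi(\omega_v-\omega_{v'})+\chi(\omega_v+\omega_{v'}).$$

For $v'\ne v$, given $\phi_v$, this bound has mean at most $C\ell/\Omega$ and second moment at most $C/\Omega$. Since $\bar V\le2\Omega$,

$$\mathbf E\|\Gamma\|_F^2\le C\bar V,\qquad\mathbf E\|\bar u\|^2\le\mathbf E\sum_v\mu_v^2\sum_{v'}|\Gamma_{vv'}|\le C\ell\Lambda.$$

Markov's inequality gives the rest of (b).

*Peaked spectrum.* Otherwise, $|\hat h(\omega_0)|>\|h\|/\ell$ for some $|\omega_0|\le\Omega$. For a constant $K_0$, let

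$$J=[\omega_0-r,\omega_0+r],\qquad r=K_0\Omega/\bar V\le K_0\epsilon\ell.$$

A Cauchy frequency hits $J$ with probability at least $c\min(1,r/\Omega)$ and misses it with probability at most $C\min(1,\Omega/r)$. Its odds of hitting are therefore at least $cr/\Omega$. All frequencies miss with probability at most

$$(1+cK_0/\bar V)^{-\bar V}\le(1+cK_0)^{-1}.$$

Choose $K_0$ to make this at most $\eta/8$.

By Lemma 1, the part of $J$ where $|\hat h|<n^{-\nu}\|h\|$ has measure at most $20r(r+\log\ell)/(\nu\ell)$. The expected number of frequencies in that part is at most $20K_0^2\epsilon/(\pi\nu)+o(1)$. Choose $\epsilon$ to make this at most $\eta/8$. The expected number of $v$ with $\omega_v\in J$ and $|\cos b_v'|<1/\ell$ is $O(1/\ell)$.

Thus, with probability at least $1-\eta/2$, some $v$ satisfies

$$|\mu_v|\ge\sqrt m\,\|h\|n^{-\nu}/\ell\ge cn^\nu/\ell\ge2\ell,$$

by (12). This is (a). ∎

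### Proof of Theorem 3

Let all covariates and knockoffs be independent and uniform, and set $\mu=0$, $\boldsymbol\beta=0$. Given the design and the dictionaries, the procedure observes $P\mathbf y$, where $P$ projects onto the span of the columns within each fold.

For a prior $\pi_j$ on $f_j$, write $\mathbf f=(f_j(x_{ij}))_{i\le n}$. Let $\mathcal K_j$ be the Kullback–Leibler divergence of the mixture law of $P(\mathbf f+\boldsymbol\varepsilon)$ from the law of $P\boldsymbol\varepsilon$, given the design and dictionaries.

**Lemma 4.** *There is $c_\eta>0$ with the following property. Suppose the $\pi_j$ are supported on nonzero functions and $\mathbf P(\mathcal K_j>c_\eta L)\le\eta/2$ for every $j$. Then (6) holds for some model with $s$ active components taken from their supports.*

**Proof.** Form $s$ disjoint blocks of $B=\lfloor p/s\rfloor$ variables. Independently in each block, activate one uniformly chosen variable and draw its component from its prior.

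In each block, guess any selected variable, or an arbitrary variable if none is selected. If there are $T$ true and $F$ false selections, at least $(T-F)_+$ guesses are correct. Considering $F\le T$ and $F>T$ separately shows that

$$\frac{(T-F)_+}{s}\ge\frac Ts-\frac{2F}{(T+F)\vee1}.$$

It therefore suffices to bound the success probability in each block by $1/B+\eta$.

Fix a block with active index $J$. If its signal is deleted, the success probability is $1/B$. If its signal is deleted only when $\mathcal K_J>c_\eta L$, the original success probability changes by at most $\eta/2$. The latter experiment has divergence at most $c_\eta L$ from the former, by the chain rule after conditioning on $J$, the other blocks, the design and the dictionaries.

A success probability above $1/B+\eta/2$ in the latter experiment would, by data processing, force a divergence of at least

$$\max\{\eta^2/2,\ (\eta/2)\log B-\log2\}.$$

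Since $L\le2\log B$, this is impossible for small $c_\eta$. ∎

Both constructions below use $\theta=c_1\rho$ with $c_1$ small. They produce centered functions with

$$\|f\|_{H^\alpha}\le R,\qquad\|f\|_1\ge c\theta,\qquad\|f\|_\infty\le C\theta. \tag{13}$$

We have $s\theta^2\le N\theta^2\le c_1^2$. By Hoeffding's lemma, given $(x_j,\tilde x_j)$, the response is then a shift of size at most one plus a centered sub-Gaussian variable with variance proxy at most two. So Assumption 2 holds with $\sigma=10$, and it remains to bound $\mathcal K_j$.

Fix $j$ and write $P=P_0+P_1$. Here $P_0$ projects, within each fold, onto all columns other than the features of $x_j$. It is independent of $(x_{ij})_i$, and $P_1$ is a projection of rank at most $KV$. If $V\le V_*$, then $\operatorname{rank}P_0\le KN$.

**Part ii).** We use Ingster's random-sign prior (see Ingster and Suslina 2003). Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\|\varphi\|=1$. Let

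$$f(x)=\theta\sum_{b=1}^D\zeta_b\,\varphi(Dx-b+1),$$

with independent fair signs $\zeta_b$. Then (13) holds for small $c_1$.

Let $\Psi_{ib}=\varphi(Dx_{ij}-b+1)$ and $M=\theta^2\Psi^\top P\Psi$. Convexity of the divergence gives $\mathcal K_j\le\operatorname{tr}(M)/2$. If $\|M\|_{\rm op}\le1/2$, we also have

$$\mathcal K_j\le\log\mathbf E_{\zeta,\zeta'}e^{\zeta^\top M\zeta'}\le-\tfrac12\log\det(I-M^2)\le\|M\|_F^2.$$

The first inequality is the $\chi^2$ bound. The second replaces $\zeta$ and then $\zeta'$ by standard Gaussian vectors, using $\cosh t\le e^{t^2/2}$.

With probability $1-o(1)$, every subinterval contains at most $2n/D$ observations. Since $\Psi^\top\Psi$ is diagonal, (7) then gives

$$\|M\|_{\rm op}\le\theta^2\|\Psi\|_{\rm op}^2\le a:=Cc_1^2\big(\sqrt{\bar VL}+L\big)/\bar V.$$

If $V\le V_*$, the rows of $\Psi$ are centered and independent of $P_0$, so $\mathbf E\operatorname{tr}(\Psi^\top P_0\Psi)\le KN$. Hence $\theta^2\operatorname{tr}(\Psi^\top P_0\Psi)\le Cc_1^2$ with probability at least $1-\eta/4$. On these events there are three cases.

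- If $V\le L$, then $\operatorname{tr}M\le KVa+Cc_1^2\le Cc_1^2L$.
- If $L<V\le V_*$, then $a\le1/2$ and $\|M\|_F\le\sqrt{KV}\,a+Cc_1^2\le Cc_1^2\sqrt L$.
- If $V>V_*$, then $a\le1/2$ and $\|M\|_F\le\sqrt D\,a\le Cc_1^2\sqrt L$.

In each case, Lemma 4 applies for small $c_1$.

**Part i).** By part ii), we may assume $V\ell\le D$, so that $\rho=(V\ell)^{-\alpha}$. Put $d=2V+1$. Since $N\le(V\ell)^{2\alpha}$ and $\alpha\ge1$, (7) gives

$$d\le Cn^{2/5},\qquad N=o(n),\qquad Nd^3\le Cn^{\frac{4\alpha+6}{4\alpha+1}}\ell^{-3}=o(n^2). \tag{14}$$

*The hidden component.* Let $E$ be spanned by $1$ and the functions $e^{\pm i\omega x}$, where $\omega$ ranges over the frequencies drawn for $x_j$. Put $k=\lceil\ell\rceil$ and $\Xi=8000kd/\eta$. By Lemma 2 and Fubini's theorem, some nonrandom $\xi\in[\Xi,2\Xi]$ satisfies the conclusion of that lemma with probability at least $1-\eta/4$ over the dictionary. Let $\pi_j$ be the point mass at

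$$f(x)=\theta\,w_k(x)\sin\{\xi(x-\tfrac12)\}.$$

This function is centered by symmetry, and $\|f\|_1\ge\theta/10$. By (5) and Leibniz's rule, $\|f^{(r)}\|_\infty\le\theta(3\Xi)^r$ for $r\le\lceil\alpha\rceil$. Interpolation gives $\|f\|_{H^\alpha}\le C\theta\Xi^\alpha$, so (13) holds for small $c_1$.

Condition on dictionaries for which the conclusion of Lemma 2 holds at $\xi$. Let the vector $\psi(x)$ list a real orthonormal basis of the centered functions in $E$. If there are none, then $P_1=0$ and only the bound on $P_0\mathbf f$ below is needed. Lemma 2 gives

$$\Big|\int_0^1\psi f\Big|\le\theta/n.$$

Every sum $g$ of $d$ exponentials with real frequencies satisfies $\|g\|_\infty\le Cd\|g\|$ on $[0,1]$, with an absolute constant (Erdélyi 2017). Therefore $|\psi|^2\le Cd^2$ and $\int|\psi|^4\le Cd^3$.

*Transfer to the sample.* Let $Q$ be a fixed projection, and let $(a_i,b_i)$ be i.i.d. pairs of centered random vectors. Then

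$$\mathbf E\Big\|\sum_{i,i'}Q_{ii'}a_ib_{i'}^\top-\operatorname{tr}(Q)\,\mathbf E[ab^\top]\Big\|_F^2\le\operatorname{rank}(Q)\big\{\mathbf E[|a|^2|b|^2]+2\,\mathbf E|a|^2\,\mathbf E|b|^2\big\}. \tag{15}$$

Indeed, the centered terms belonging to distinct index sets $\{i,i'\}$ are orthogonal, and $\sum Q_{ii'}^2=\operatorname{rank}Q$.

Work within one fold and condition on $P_0$. Let $\Phi$ have rows $\psi(x_{ij})^\top$, and put $Q=I-P_0$. The matrix Chernoff inequality (Tropp 2012) gives

$$\mathbf P\{\lambda_{\min}(\Phi^\top\Phi)\le m/2\}\le d\exp\{-m/(8\sup|\psi|^2)\}=o(1).$$

By (14) and (15), $\|\Phi^\top P_0\Phi\|_{\rm op}\le N+O_P(\sqrt{Nd^3})=o_P(m)$. Hence $\Phi^\top Q\Phi\succeq(m/4)I$ with probability $1-o(1)$.

The constant column lies in the range of $P_0$, so the range of $P_1$ lies in that of $Q\Phi$. On the last event,

$$|P_1\mathbf f|^2\le\frac4m|\Phi^\top Q\mathbf f|^2.$$

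Applying (15) to $\psi$ and $f$ gives

$$\mathbf E|\Phi^\top Q\mathbf f|^2\le m^2\theta^2/n^2+3md\theta^2\le4md\theta^2.$$

Also $\mathbf E|P_0\mathbf f|^2\le N\theta^2$, because the entries of $\mathbf f$ are centered and independent of each other and of $P_0$.

Sum over the $K$ folds and apply Markov's inequality. With total probability at least $1-\eta/2$,

$$\mathcal K_j=\tfrac12|P\mathbf f|^2\le CN\theta^2\le Cc_1^2. \tag{16}$$

Lemma 4 applies for small $c_1$. ∎

### Proof of Proposition 1

Give each of the first $s$ variables the hidden component constructed for it in part i). Assumption 2 holds because $s\rho_{\rm F}^2\le1$.

Fix $j\le s$, and let $P$ project only onto the $2V+1$ columns that $\Delta_j$ uses. Since $2V+1\le(V\ell)^{2\alpha}$, the proof of (16) applies with $N$ replaced by $2V+1$. Given the design, the other components contribute a known shift.

By Pinsker's inequality, deleting $f_j$ changes the law of $\Delta_j$ by at most $\eta/2+Cc_1\le\eta$ in total variation, for small $c_1$. After deletion, $\mathbf P(\Delta_j>0)\le1/2$ by symmetry. Averaging over $j\le s$ gives $\mathbf{Power}\le1/2+\eta$. ∎
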